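# Adding Votes to a Majority of Independent Classifiers: A Short Proof of the Odds Ratio Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lam and Suen showed that two additional experts improve a strict majority vote if the product of their odds of being correct exceeds the odds of every original expert. The experts are assumed independent, with probabilities strictly between 0 and 1. The original proof matches voting patterns by means of Hall's theorem. Here the result is obtained, under the same assumptions, by counting pivotal experts. The proof needs no matching, treats even and odd groups together, and yields an identity from which the sign of the change can be read. It also gives the best possible constant for even groups. Counting pivotal pairs proves the companion conditions for doubling or eliminating a vote among four or more experts.**

***Index Terms*—Classifier combination, majority vote, odds ratio, pivotal voter.**

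## I. Introduction

When classifiers are combined by majority vote, a natural question is whether more of them should be admitted. For an odd number of independent and equally competent voters, the answer goes back to Condorcet [3], and a compact derivation appears in [11]. The enlargement of groups with unequal competences is studied in [5]. In [10], a necessary and sufficient condition for two new jurors to be beneficial is obtained and interpreted through a mean competence.

Lam and Suen [8] gave a test that uses only the individual odds: two new experts help whenever the product of their odds exceeds the odds of each original expert. We take this criterion, in its even and odd forms [8, (5.2), (5.5)], as the main theorem of that paper. Their proof lists the marginal voting patterns, joins them in a bipartite graph, verifies Hall's condition, and compares the probabilities of matched patterns. Further injections are then used to compare doubling one vote with eliminating another. Hall's theorem can be replaced by an explicit matching [1], [4], [6], but the matching must still be defined and proved injective before any probabilities are compared.

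The purpose of this note is to remove that step. In a marginal vote, the number of experts able to reverse the outcome is known in advance. Taking the expectation of this number splits the change in the recognition rate into one term per expert. The sign of each term is decided by that expert's odds.

The ingredients are classical. Pivotal voters are familiar from the measurement of voting power [2]. The count is a weighted form of Sperner's double count between adjacent levels of subsets [12], and it produces standard identities for independent trials, of the kind used in [9]. The contribution is their use to prove the conditions of [8], with sharp constants. I know of no shorter complete proof, although I have seen only the abstract of [10] and cannot exclude a similar count there.

Section III recalls the equal probability case. Section IV contains the main proof, and Section V treats doubling and elimination. For completeness, Theorems 1 and 2 of [8] are also proved, as Theorems 1 and 3 below. Those two short arguments are already known, and the main proof uses neither.

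## II. The Voting Model

There are $N\ge 1$ experts. Each outputs a class or a rejection, and a class is adopted when it receives more than half of the votes. A vote is called *incorrect* if it is a wrong class or a rejection. Let $X_i=1$ if expert $i$ is correct and $X_i=0$ otherwise, and put $p_i=P(X_i=1)$. Unless stated otherwise, all experts, including added ones, satisfy the following assumptions.

A1: Their decisions are independent.

A2: Each is correct with a probability strictly between 0 and 1.

We write $\bar p=1-p$ for any probability $p$, and $r_i=p_i/\bar p_i$ for the odds of expert $i$. In Sections IV and V,

$$n=\lfloor N/2\rfloor,\qquad S=X_1+\cdots+X_N,$$

so the consensus is correct exactly when $S\ge n+1$. The probability of this event is the recognition rate $P_C(N)$.

No probability is required to exceed $1/2$. Thus "correct" may be replaced throughout by "outputs a specified wrong class," and every result applies equally to the probability of a particular error. This covers the error conditions of [8], such as [8, (5.3), (5.6)].

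## III. Consensus with Equal Probabilities

The following recursions form Theorem 1 of [8]. They follow from the familiar inspection of marginal votes, which appears qualitatively in [8, Section V-A].

*Theorem 1:* If all experts are independent and correct with the same probability $p$, then for $m\ge1$,

$$P_C(2m+1)=P_C(2m)+\binom{2m}{m}p^{m+1}\bar p^{\,m},$$

$$P_C(2m)=P_C(2m-1)-\binom{2m-1}{m}p^{m}\bar p^{\,m}.$$

*Proof:* From $2m$ to $2m+1$ votes, the number of correct votes required stays at $m+1$. No correct consensus is lost, and one is gained exactly when $m$ old votes and the new vote are correct. From $2m-1$ to $2m$ votes, the requirement rises from $m$ to $m+1$. No correct consensus is gained, and one is lost exactly when $m$ old votes are correct and the new vote is not. The two binomial terms are the probabilities of these events. ∎

## IV. Addition of Two Votes with Unequal Probabilities

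### A. The Odds Ratio Conditions

Suppose two experts, correct with probabilities $q_1$ and $q_2$, join the group. Let $\Delta$ be the resulting change in the recognition rate, and put

$$R=\frac{q_1q_2}{\bar q_1\bar q_2},\qquad
c=\frac{N-n}{n+1}=\begin{cases}1&\text{if } N=2n+1,\\[2pt] \dfrac{n}{n+1}&\text{if } N=2n.\end{cases}$$

Call an original expert *pivotal* if exactly $n$ of the other original experts are correct. Let $w_i$ be the probability that expert $i$ is pivotal. Since $0\le n\le N-1$, we have $w_i>0$.

*Theorem 2:* Under A1 and A2,

$$\Delta=\sum_{i=1}^N w_i\left[\frac{q_1q_2\,\bar p_i}{N-n}-\frac{\bar q_1\bar q_2\,p_i}{n+1}\right].\tag{4.1}$$

In particular, $\Delta>0$ if $R>cr_i$ for all $i$, and $\Delta<0$ if $R<cr_i$ for all $i$.

*Proof:* The number of correct votes required rises from $n+1$ to $n+2$. A correct consensus is therefore gained exactly when $S=n$ and both new votes are correct, and lost exactly when $S=n+1$ and neither is. Hence

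$$\Delta=q_1q_2\,P(S=n)-\bar q_1\bar q_2\,P(S=n+1).\tag{4.2}$$

If $S=n$, the pivotal experts are the $N-n$ incorrect ones. If $S=n+1$, they are the $n+1$ correct ones. Otherwise there are none. Being pivotal is independent of one's own vote, so the expected numbers of incorrect and of correct pivotal experts are

$$(N-n)\,P(S=n)=\sum_i w_i\bar p_i,\qquad (n+1)\,P(S=n+1)=\sum_i w_ip_i.\tag{4.3}$$

Substitution in (4.2) gives (4.1), whose $i$th term has the sign of $R-cr_i$. ∎

Equation (4.2) is also the starting point of [8]. The count (4.3) replaces the remainder of that argument, for both parities.

*Corollary 1 (Lam and Suen):* Assume A1 and A2. For even $N$, the recognition rate strictly increases if $R\ge r_i$ for all $i$. For odd $N$, it strictly increases if $R>r_i$ for all $i$, and strictly decreases if $R<r_i$ for all $i$.

*Proof:* We have $c<1$ for even $N$ and $c=1$ for odd $N$. ∎

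Several remarks follow from the identity.

1) If the original experts have common odds $r$, then $\Delta$ has the sign of $R-cr$. The constant $c$ therefore cannot be improved in either direction. For even $N$, Theorem 2 weakens the hypothesis of [8, (5.2)] and adds a condition for the rate to decrease.

2) If all $N+2$ probabilities equal $p$, then $w_i=\binom{N-1}{n}p^n\bar p^{\,N-1-n}$, and (4.1) becomes
$$\Delta=\binom Nn p^{n+1}\bar p^{\,N-n}(p-c\bar p).$$
This contains Corollaries 1 and 2 of [8].

3) The majority of expert $i$ and the two new experts has recognition rate $p_i+q_1q_2\bar p_i-\bar q_1\bar q_2p_i$. Thus $R>r_i$ says that this trio outperforms expert $i$ alone. For odd $N$, (4.1) writes the gain of the whole group as a positive combination of these gains.

4) The bracket in (4.1) is affine in $p_i$. With $p^*=\sum_i w_ip_i/\sum_i w_i$, it follows that $\Delta>0$ if and only if $R>cp^*/(1-p^*)$. An exact criterion interpreted through a mean competence was given earlier in [10].

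5) Independence enters (4.1) only to factor probabilities. For an arbitrary joint distribution, let $g_i$ be the probability that expert $i$ is pivotal and incorrect while both new votes are correct. Let $\ell_i$ be the probability that expert $i$ is pivotal and correct while both new votes are incorrect. The same count gives
$$\Delta=\sum_i\left[\frac{g_i}{N-n}-\frac{\ell_i}{n+1}\right].$$
These terms are no longer determined by the individual recognition rates.

*Example 4.1:* Take $(p_1,p_2,p_3)=(0.7,0.7,0.75)$ and $q_1=q_2=0.6$. The weights are $0.4$, $0.4$ and $0.42$, and the brackets in (4.1) are $-0.002$, $-0.002$ and $-0.015$. Hence $\Delta=-0.0079$, in agreement with the fall from $0.8050$ to $0.7971$ in [8, Example 5.3.2].

*Example 4.2:* For four experts with probabilities $0.8$, $0.8$, $0.85$ and $0.9$, the condition of [8] guarantees an improvement when $R\ge9$. Theorem 2 guarantees an improvement when $R>6$, and a deterioration when $R<8/3$.

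### B. The Matching of Voting Patterns

Identify a voting pattern with its set of correct experts. Theorem 2 of [8] then takes the following form. It is no longer needed for the odds ratio conditions, but it has a brief direct proof by the modular rule of Duffus, Kierstead and Snevily [4] (see also [7]).

*Theorem 3:* For $n\ge1$, there is an injection $f$ from the $(n+1)$-subsets to the $n$-subsets of $\{1,\dots,2n\}$ such that $f(B)\subset B$ for every $B$.

*Proof:* Write $\sigma(B)$ for the sum of the elements of $B=\{b_1<\cdots<b_{n+1}\}$. Choose the index $j\equiv\sigma(B)\pmod{n+1}$, and let $A=f(B)=B\setminus\{b_j\}$. The complement of $A$ has $n$ elements, of which exactly $t=b_j-j$ are smaller than $b_j$. Since $0\le t<n$ and $t\equiv-\sigma(A)\pmod{n+1}$, the set $A$ determines $t$. It therefore determines $b_j$, and hence $B$. ∎

## V. Doubling Versus Eliminating a Vote

The parity of the number of votes can be changed without recruiting anyone. Let $P_e$ be the recognition rate when vote 1 is eliminated, and $P_d$ the rate when vote $N$ is doubled instead. The comparison follows the proof of Theorem 2, with pairs in place of single experts.

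Assume $N\ge4$, and call experts $2,\dots,N-1$ the *middle* experts. A pair $\{i,j\}$ of them is *pivotal* if exactly $N-n-2$ of the other $N-4$ middle experts are correct. The probability $w_{ij}$ of this event is positive, since $0\le N-n-2\le N-4$. Put

$$c'=\binom n2\Big/\binom{N-n}{2}=\begin{cases}1&\text{if } N=2n,\\[2pt] \dfrac{n-1}{n+1}&\text{if } N=2n+1.\end{cases}$$

*Theorem 4:* Under A1 and A2, for $N\ge4$,

$$P_d-P_e=\sum_{1<i<j<N}w_{ij}\left[\frac{p_1p_N\,\bar p_i\bar p_j}{\binom n2}-\frac{\bar p_1\bar p_N\,p_ip_j}{\binom{N-n}{2}}\right].\tag{5.1}$$

In particular, $P_d>P_e$ if $r_1r_N>c'r_ir_j$ for all $1<i<j<N$, and $P_d<P_e$ if all these inequalities are reversed.

*Proof:* Let $T$ be the number of correct middle experts. Elimination gives a correct consensus when $T+X_N\ge N-n$, and doubling does so when $T+X_1+2X_N\ge N-n+1$. These conditions agree if $X_1\ne X_N$. The cases $X_1=X_N=1$ and $X_1=X_N=0$ give

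$$P_d-P_e=p_1p_N\,P(T=N-n-2)-\bar p_1\bar p_N\,P(T=N-n).$$

A pair of incorrect middle experts is pivotal exactly when $T=N-n-2$, and there are then $\binom n2$ such pairs. A pair of correct middle experts is pivotal exactly when $T=N-n$, and there are then $\binom{N-n}2$ such pairs. Taking expectations,

$$\binom n2P(T=N-n-2)=\sum w_{ij}\bar p_i\bar p_j,\qquad \binom{N-n}2P(T=N-n)=\sum w_{ij}p_ip_j.$$

Substitution gives (5.1), in which the term for $\{i,j\}$ has the sign of $r_1r_N-c'r_ir_j$. ∎

For even $N$, this is [8, (6.1)] together with its reverse. For odd $N$, it strengthens [8, (6.2)], because $c'<1$, and it supplies a reverse condition that is absent from [8]. Taking equal odds for the middle experts shows that $c'$ is best possible.

The smaller groups can be settled directly. For $N=2$, both rules follow expert 2, so $P_d=P_e$. For $N=3$, we have $P_d-P_e=p_1\bar p_2p_3>0$.

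*Example 5.1:* For probabilities $0.72$, $0.75$, $0.8$, $0.85$ and $0.9$,

$$P_d-P_e=0.648(0.095)-0.028(0.51)=0.04728.$$

This agrees, after rounding, with the difference $0.0895-0.0422$ in [8, Example 6.2.1].

## VI. Concluding Remarks

The odds ratio conditions for independent experts rest on one fact: all marginal voting patterns of a given kind contain the same number of pivotal experts. A matching proof must select one such expert in each pattern while avoiding collisions. Counting all of them requires no selection, and it leaves no unmatched patterns to be discarded. Retaining those patterns is what produces the factors $n/(n+1)$ in Theorem 2 and $(n-1)/(n+1)$ in Theorem 4.

For dependent experts the count remains valid, as Remark 5) shows. Applying it requires information about the joint distribution of the votes, and no criterion based on individual odds alone is claimed in that setting.
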